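# When Are Laplace Credible Sets Confidence Sets? Rigidity for Intervals and a Group-Size Threshold for the GD Prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

The GD prior of Goh and Dey is a smoothed lasso prior, designed so that credible sets can be read off the posterior mode and its Hessian. We ask when such sets are honest, meaning that they have at least nominal frequentist coverage at every parameter value. In the Gaussian linear model, with any design and any smooth prior, we prove that the Laplace credible set for one or two contrasts is honest only if it is the least squares set. Under an orthonormal design the same holds for the joint ellipsoid of any i.i.d. prior, whose worst coverage otherwise decays exponentially in the dimension. Grouping changes the answer. With many groups, the hierarchical group GD ellipsoid can be tuned to be honest if and only if the groups have at least four coefficients. It can then be smaller than the classical ball for every data set. With large groups, it can be smaller by any prescribed exponential factor at group-sparse vectors.

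KEY WORDS: Credible set; GD prior; Honest coverage; Laplace approximation; Stein effect.

## 1 Introduction

Consider the linear model

$$y=X\beta+\epsilon,\qquad \epsilon\sim \mathrm N(0,I_n), \tag{1}$$

where $X$ is a fixed $n\times p$ matrix. A prior $\pi(\beta)\propto e^{-\rho(\beta)}$, possibly improper, gives the posterior mode

$$\hat\beta=\arg\min_\beta\left\{\tfrac12\|y-X\beta\|^2+\rho(\beta)\right\}. \tag{2}$$

For smooth $\rho$, the Laplace approximation replaces the posterior by $\mathrm N(\hat\beta,H^{-1})$, where $H$ is the Hessian at the mode. Let $L$ be a $p\times d$ matrix of rank $d$. The resulting credible set for $L^{\mathrm T}\beta$ is

$$\mathcal C_L(y)=\left\{\mu:(\mu-L^{\mathrm T}\hat\beta)^{\mathrm T}(L^{\mathrm T}H^{-1}L)^{-1}(\mu-L^{\mathrm T}\hat\beta)\le q_d\right\}, \tag{3}$$

where $q_d$ is the $1-\alpha$ quantile of $\chi^2_d$ and $0<\alpha<1$.

Goh and Dey (n.d.) introduced their Gaussian and double exponential (GD) prior to make (3) available for lasso-type models, and they rely on credible intervals in place of exact zeros. It is therefore natural to ask whether a shrinkage prior can make (3) *honest*, that is,

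$$\Pr\nolimits_\beta\{L^{\mathrm T}\beta\in\mathcal C_L(y)\}\ge1-\alpha\quad\text{for every }\beta.$$

The usual arguments do not decide this. An exact credible set under a proper prior has average coverage $1-\alpha$, but no such identity constrains an approximation or an improper prior. The theory of matching priors (Datta and Mukerjee, 2004) concerns equality of coverage, mostly in large samples. Pötscher and Schneider (2010) and Ewald and Schneider (2018) treat sets of fixed shape around particular penalized estimates.

The closest results concern admissibility. In one or two dimensions, no honest set is uniformly smaller than the classical one (Joshi, 1969; see Kabaila, Giri and Leeb, 2010, for regression). This bears on convex penalties, whose Laplace sets are never larger than the classical set. A nonconvex penalty, however, can give an interval that is shorter near zero and longer elsewhere, and honest intervals of that kind exist (Pratt, 1963; Kabaila and Giri, 2009). We prove that none of them is a Laplace interval. No restriction on length is imposed, and the result holds for every $n$ and $p$.

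In three or more dimensions the classical ball can be improved (Brown, 1966; Joshi, 1967; Hwang and Casella, 1982). Berger (1980) proposed a posterior mean and covariance ellipsoid, with partly numerical evidence for its coverage. Shinozaki (1989) and Tseng and Brown (1997) constructed honest sets of smaller volume. These procedures, reviewed by Casella and Hwang (2012), shrink towards a point or subspace and lose their advantage far from it. Zhou, Li and Zhou (2023) adapt to sparsity by sample splitting, with asymptotic honesty. We show that the group GD ellipsoid, with no inflation, can combine exact honesty, uniformly smaller volume, and an exponential gain at group-sparse vectors whose nonzero groups are arbitrarily large.

Section 2 fixes the setting, and Section 3 develops an averaging inequality. Section 4 applies it to intervals and independent priors. Section 5 treats the group GD prior, and Section 6 records what remains open. Longer proofs are in the Appendix.

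## 2 Laplace Credible Sets and the GD Prior

We make two assumptions.

A1. The function $\rho$ is twice continuously differentiable, and $\hat\beta(y)$ is a measurable choice of global minimizer in (2), defined for every $y$.

A2. The matrix $H=H(y)$ is measurable. For almost every $y$ it is positive definite and satisfies $H\succeq X^{\mathrm T}X+\nabla^2\rho(\hat\beta)$.

The inequality in A2 allows for Hessians computed with hyperparameters held at their estimates, as Goh and Dey do. Their hierarchical prior for a group $x\in\mathbb R^k$ of coefficients is

$$\pi(x,\lambda)\propto\lambda^{a}\exp[-\lambda\{b+\phi_c(\|x\|)\}],\qquad \phi_c(r)=\frac{\phi(cr)}{c},\quad \phi(t)=\frac{t^2}{\sqrt{1+t^2}},$$

with $a,b,c>0$. The case $k=1$ is their coordinatewise prior. Maximizing over $\lambda$ gives $\hat\lambda=a/\{b+\phi_c(\|x\|)\}$ and the penalty

$$\rho_0(x)=a\log\{b+\phi_c(\|x\|)\}. \tag{4}$$

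With $\lambda$ held at $\hat\lambda$, the Hessian of the negative log prior is $\nabla^2\rho_0+a^{-1}\nabla\rho_0\nabla\rho_0^{\mathrm T}$, in agreement with A2.

Note that $\phi''(t)=(2-t^2)(1+t^2)^{-5/2}$. Thus, contrary to their property P2, the GD penalty is not convex even for fixed $\lambda$, and its intervals can be longer than the least squares interval.

Our negative results use only the following fact. It is a form of the familiar link between the Laplace covariance and the sensitivity of the mode (Giordano, Broderick and Jordan, 2018).

**Lemma 1.** *Under A1 and A2 there is a finite convex function $h$ such that, for almost every $y$,*

$$h(y+z)\ge h(y)+z^{\mathrm T}X\hat\beta+\tfrac12z^{\mathrm T}XH^{-1}X^{\mathrm T}z+o(\|z\|^2)\quad\text{as }z\to0. \tag{5}$$

To prove it, take $h(y)=\sup_\beta\{y^{\mathrm T}X\beta-\frac12\|X\beta\|^2-\rho(\beta)\}$. In the supremum defining $h(y+z)$, insert $\beta=\hat\beta(y)+H^{-1}X^{\mathrm T}z$ and expand to second order.

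## 3 An Averaging Inequality

In this section $d\in\{1,2\}$, $Z\sim\mathrm N(0,I_d)$, and $G$ is the distribution function of $\chi_d^2$. For $t>0$, $v\in\mathbb R^d$ and $M\succ0$, put

$$F_t(v,M)=\Pr\{(Z-v)^{\mathrm T}M^{-1}(Z-v)\le t\}.$$

Displacing a set costs coverage, and enlarging it can repay the cost. By Lemma 1, however, the enlargement is bounded by the derivative of the displacement, and a derivative averages to almost zero over a large region. To handle unbounded displacements we truncate them. Define

$$\ell_t=\frac{tG'(t)}{d},\qquad r_t=8\sqrt{1+t+1/t},\qquad
\psi_t(v)=\begin{cases}v,&\|v\|\le r_t,\\[2pt] \left(2r_t-\dfrac{r_t^2}{\|v\|}\right)\dfrac{v}{\|v\|},&\|v\|>r_t.\end{cases}$$

The map $\psi_t$ is continuously differentiable and bounded by $2r_t$. Its Jacobian $J_t$ is symmetric and satisfies

$$\min(1,r_t^2/\|v\|^2)\,I\preceq J_t(v)\preceq I. \tag{6}$$

Both $\ell_t$ and $\ell_tr_t$ are bounded and integrable on $(0,\infty)$.

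**Lemma 2.** *Let*

$$g_t(v)=\inf_{M\succ0}\left[G(t)-F_t(v,M)+\ell_t\operatorname{tr}\{J_t(v)(M-I)\}\right]. \tag{7}$$

*For every $t>0$ there is $\varepsilon_t>0$ such that $g_t(v)\ge\varepsilon_t\min(\|v\|^2,1)$ for all $v$. Moreover, $\liminf_{v\to0}g_t(v)/\|v\|^2\ge\ell_t$.*

Now let $Y\sim\mathrm N(\mu,I_d)$, and let $\xi$ be an independent random element whose law does not depend on $\mu$. Call a measurable pair $x=x(Y,\xi)\in\mathbb R^d$, $S=S(Y,\xi)\succ0$ *variational* if, for almost every $\xi$, some finite convex function $h_\xi$ satisfies

$$h_\xi(Y+z)\ge h_\xi(Y)+z^{\mathrm T}x+\tfrac12z^{\mathrm T}Sz+o(\|z\|^2)$$

for almost every $Y$. Put $T=(x-\mu)^{\mathrm T}S^{-1}(x-\mu)$. We write $\bar P_\tau$ and $\bar E_\tau$ for probability and expectation when $\mu$ is drawn from $\mathrm N(0,\tau^2I_d)$.

**Lemma 3.** *Let $(x,S)$ be variational.*

*(a) There is an absolute constant $C$ such that $\bar P_\tau(T\le t)\le G(t)+C/\tau$ for all $t$ and all $\tau>0$.*

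*(b) Let $\nu$ be a nonzero finite measure, or Lebesgue measure, on $(0,\infty)$. Suppose that, for some $\delta\ge0$,*

$$\int\Pr\nolimits_\mu(T>t)\,\nu(dt)\le\int\{1-G(t)\}\,\nu(dt)+\delta\quad\text{for all }\mu. \tag{8}$$

*Then $\bar E_\tau\min(\|x-Y\|^2,1)\le C_\nu(\delta+\tau^{-2})$ for all $\tau>0$. If $\delta=0$, then $x=Y$ and $S=I$ almost surely.*

Averaging over diffuse Gaussian priors goes back to Blyth (1951), and was used for confidence sets by Joshi (1969). Here Lemma 2 takes the place of a constraint on the volume of the set.

## 4 Intervals and Independent Priors

### 4.1 One or Two Contrasts

Suppose first that $L^{\mathrm T}\beta$ is not estimable. Moving $\beta$ along a suitable vector in the kernel of $X$ then sends the coverage of any bounded set to zero.

We may therefore assume that $L=X^{\mathrm T}A$, where $A=XB$ for some $p\times d$ matrix $B$. The set (3) is equivariant under invertible linear changes of the contrasts, so we may also take $A^{\mathrm T}A=I_d$. The least squares set is then $\{\mu:\|\mu-A^{\mathrm T}y\|^2\le q_d\}$.

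**Theorem 1 (Rigidity).** *Assume A1 and A2, let $d\le2$, and fix any $\beta_0$. Suppose that $\mathcal C_L$ has coverage at least $1-\alpha-\delta$, where $\delta\ge0$, at every point $\beta_0+B\mu$, $\mu\in\mathbb R^d$.*

*(a) If $\mu\sim\mathrm N(0,\tau^2I_d)$, then*

$$\bar E_\tau\min(\|L^{\mathrm T}\hat\beta-A^{\mathrm T}y\|^2,1)\le C_\alpha(\delta+\tau^{-2}),$$

*where $C_\alpha$ does not depend on $n$, $p$, the design or the prior.*

*(b) If $\delta=0$, then $\mathcal C_L(y)$ is the least squares set for almost every $y$.*

*(c) If $\rho(\beta)\to\infty$ as $\|\beta\|\to\infty$, then $\delta=0$ is impossible.*

Part (c) covers the GD prior, with or without its hyperprior. No choice of hyperparameters gives an honest interval for any contrast, at any level.

Sparsity does not repair this. For a single coefficient under an orthogonal design, taking $\beta_0=0$ shows that undercoverage occurs at a vector with at most one nonzero entry.

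The order of $\delta$ in (a) is sharp. When $X$ has full column rank, a linear $\rho$ shifts the least squares set by a constant $u$, and the loss of coverage is of order $\min(\|u\|^2,1)$.

### 4.2 The Joint Ellipsoid

From now on, $X^{\mathrm T}X=I_p$ and $\beta$ consists of $K$ groups $\beta_1,\dots,\beta_K$ of size $k$, so that $p=Kk$. Let $Y_j$ be the corresponding blocks of $X^{\mathrm T}y$.

Suppose that $\rho(\beta)=\sum_j\rho_0(\beta_j)$, that $H$ is block diagonal, and that the same rule computes $(\hat\beta_j,H_j)$ from $Y_j$ in every group. The joint ellipsoid $\mathcal C=\mathcal C_{I_p}$ covers $\beta$ exactly when

$$\sum_{j=1}^KT_j\le q_p,\qquad T_j=(\hat\beta_j-\beta_j)^{\mathrm T}H_j(\hat\beta_j-\beta_j). \tag{9}$$

**Theorem 2.** *Assume A1 and A2, let $k\le2$, and let $\rho_0$ be arbitrary. Unless $(\hat\beta_j,H_j)=(Y_j,I)$ almost surely, $\mathcal C$ fails to be honest for every $K\ge1$. Moreover, there are then constants $C,\varepsilon>0$, independent of $K$, such that*

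$$\inf_\beta\Pr\nolimits_\beta(\beta\in\mathcal C)\le Ce^{-\varepsilon K}. \tag{10}$$

Theorem 1(a),(b) and Theorem 2 remain true when $\hat\beta$ and $H^{-1}$ are the posterior mean and covariance under an arbitrary prior (i.i.d. across groups for Theorem 2). These moments must exist, and the covariance must be nonsingular. Indeed, (5) then holds with

$$h(y)=\log\int\exp(y^{\mathrm T}X\beta-\tfrac12\|X\beta\|^2)\,\Pi(d\beta).$$

This includes normal approximations to horseshoe and spike-and-slab posteriors.

## 5 The Group GD Prior

Keep the setting of Section 4.2, with $\rho_0$ given by (4). We treat two Hessians together:

$$H_j=I+\nabla^2\rho_0(\hat\beta_j)+\frac{\iota}{a}\nabla\rho_0(\hat\beta_j)\nabla\rho_0(\hat\beta_j)^{\mathrm T},\qquad\iota\in\{0,1\}.$$

The choice $\iota=1$ is that of Goh and Dey, who condition on $\hat\lambda$. The choice $\iota=0$ profiles $\lambda$ out. Both matrices are positive definite almost everywhere, by second-order optimality and Sard's theorem applied to $x+\nabla\rho_0(x)$.

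For one group with mean $\mu$, write $Y=\mu+Z$, let $T$ be its term in (9), and put $\mathcal R(\mu)=E_\mu T$.

**Lemma 4.** *Fix $k$, $a$, the product $bc$, and an upper bound for $c$. Let*

$$\Lambda=c^{-1}+\|\mu\|,\qquad m=\nabla\rho_0(\mu),\qquad N=\frac\iota a\,mm^{\mathrm T}-\nabla^2\rho_0(\mu),$$

*and let $Q=\|Z-m\|^2+Z^{\mathrm T}NZ$. Then*

$$\|m\|^2+\|N\|\le C\Lambda^{-2},\qquad|T-Q|\le C(1+\|Z\|)^5\Lambda^{-3}. \tag{11}$$

*For fixed hyperparameters, $\mathcal R$ is continuous and, as $\|\mu\|\to\infty$,*

$$\mathcal R(\mu)=k-\frac{a(k-2-\iota-a)}{\|\mu\|^2}+O(\|\mu\|^{-3}). \tag{12}$$

Apart from boundary cases, this single function decides honesty.

**Theorem 3 (Dichotomy).** *Fix $k,a,b,c$ and $\alpha$.*

*(a) If $\mathcal R(\mu)>k$ for some $\mu$, then (10) holds. This is always the case when $a>k-2-\iota$.*

*(b) If $a<k-2-\iota$ and $\mathcal R(\mu)<k$ for all $\mu$, then there is $K_0$ such that*

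$$\Pr\nolimits_\beta(\beta\in\mathcal C)>1-\alpha\quad\text{for all }K\ge K_0\text{ and all }\beta\in\mathbb R^{Kk}.$$

The inequality in (b) has no error term. A central limit theorem cannot give it, because the excess coverage tends to zero as the groups move to infinity.

The ratio of the volume of $\mathcal C$ to that of the classical ball is $(\det H)^{-1/2}$. The next result shows that case (b) occurs, and that the gain in volume can be large.

**Theorem 4 (Domination).** *In each of the following cases, the hypotheses of Theorem 3(b) hold and $\det H>1$ for every $y$.*

*(a) $0<a<k-2-\iota$, the product $bc\ge1$ is fixed, and $c$ is sufficiently small.*

*(b) $\iota=1$ and $(a,b,c)=(\gamma k,\sqrt k,c_0/\sqrt k)$. Here $\gamma\in(3/4,1)$ is arbitrary, $c_0$ is sufficiently large given $\gamma$, and $k$ is sufficiently large given both.*

*In case (b), if at least half of the groups of $\beta$ vanish, then, whatever the values of the other groups,*

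$$\Pr\nolimits_\beta\left[(\det H)^{-1/2}\le\{4(1-\gamma)\}^{p/32}\right]\ge1-e^{-K/16}. \tag{13}$$

Thus, with many groups, the ellipsoid of Goh and Dey can be made honest if and only if $k\ge4$. The profile Hessian lowers the threshold to $k=3$, and by Theorem 2 no prior lowers it further.

Expansions at a large scale, as in case (a), are the device of Brown (1966) and Joshi (1967). The boundary $a=k-3$ also has a classical meaning. Integrating out $\lambda$ leaves the prior $\{b+\phi_c(\|x\|)\}^{-(a+1)}$, which at this boundary has the harmonic tail $\|x\|^{2-k}$ of Stein (1981). In particular, every proper hierarchical GD prior falls under Theorem 3(a).

## 6 Concluding Remarks

A Laplace approximation ties the width of an interval to the derivative of its centre. We have shown that this tie alone rules out honest shrinkage for one or two contrasts. For the joint ellipsoid the obstruction persists under independent priors, and it disappears once enough coefficients share a regularization parameter.

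Several cases remain open. Theorem 3 leaves undecided the boundary cases in which $\mathcal R\le k$ everywhere and either $a=k-2-\iota$ or $\mathcal R$ attains the value $k$. Its threshold $K_0$ is not explicit. Theorem 1 allows every design, including $p>n$, whereas Theorems 2–4 assume orthonormality. All the results take the error variance as known.

## APPENDIX: PROOFS

The letter $C$ denotes a positive constant that may change from line to line.

### Proof of Lemma 2

Since $d\le2$, the function $e^{s/2}G'(s)$ is nonincreasing. Hence $G$ is strictly concave and $1-G(t)\le2G'(t)$. Also $1-G(s)\le e^{-s/2}$, so

$$G(t)-tG'(t)\ge\int_0^{t/2}\{G'(s)-G'(t)\}\,ds\ge(1-e^{-t/4})^2\ge e^{-8/t}. \tag{14}$$

*The case $\|v\|\le r_t$.* Here $J_t=I$. A centred ball maximizes Gaussian measure among sets of given volume, so $F_t(0,M)\le G\{t(\det M)^{1/d}\}$. The bracket in (7) is therefore at least

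$$\Gamma(M)+F_t(0,M)-F_t(v,M),$$

where

$$\Gamma(M)=G(t)+tG'(t)\left(\frac{\operatorname{tr}M}{d}-1\right)-G\{t(\det M)^{1/d}\}.$$

By strict concavity and the arithmetic–geometric mean inequality, $\Gamma\ge0$ on the closed positive semidefinite cone, with equality only at $I$. It is continuous and tends to infinity with $M$. It is thus bounded away from zero outside each neighbourhood of $I$.

The function $F_t$ is smooth and even in $v$. Its Hessian in $v$ at $(0,I)$ is

$$E[(ZZ^{\mathrm T}-I)\mathbf 1\{\|Z\|^2\le t\}]=-2\ell_tI.$$

By Anderson (1955), the Gaussian measure of a translate of a symmetric convex set is nonincreasing as the translation moves out along a ray. Hence, for each $\eta\in(0,1)$, there is $r>0$ such that

$$F_t(0,M)-F_t(v,M)\ge(1-\eta)\ell_t\min(\|v\|,r)^2\quad\text{whenever }\|M-I\|\le r.$$

The left side is nonnegative for every $M$. Therefore $g_t(v)\ge\min\{(1-\eta)\ell_t\|v\|^2,\varepsilon\}$ for some $\varepsilon=\varepsilon(t,\eta)>0$.

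*The case $\|v\|>r_t$.* By (6), the bracket in (7) is at least

$$G(t)-tG'(t)+\ell_tr_t^2\,\frac{\operatorname{tr}M}{\|v\|^2}-F_t(v,M).$$

If $t\operatorname{tr}M\ge\|v\|^2/4$, the third term is at least $8(1+t)G'(t)$, and the whole expression is at least $6G'(t)$.

Otherwise the ellipsoid lies outside the centred ball of radius $r_t/2$. Then $F_t\le e^{-r_t^2/8}\le e^{-8-8/t}$, and (14) gives the lower bound $(1-e^{-8})e^{-8/t}$.

The two cases together prove both assertions. ∎

### Proof of Lemma 3

Put $\kappa=\tau^2/(1+\tau^2)$ and $W=Y/\sqrt{1+\tau^2}$. Under $\bar P_\tau$, the vector $W$ is standard normal and $\mu\mid Y,\xi\sim\mathrm N(\kappa Y,\kappa I)$. Define

$$u=x-Y,\qquad v=\frac{x-\kappa Y}{\sqrt\kappa}=\frac u{\sqrt\kappa}+\frac W\tau,\qquad M=\frac S\kappa.$$

Then $\bar P_\tau(T\le t)=\bar E_\tau F_t(v,M)$.

*Step 1: integration by parts.* We claim that

$$\bar E_\tau\operatorname{tr}\{J_t(v)(M-I)\}\le\tau^{-1}\bar E_\tau\{\psi_t(v)^{\mathrm T}W\}. \tag{15}$$

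Fix $\xi$. By Alexandrov's theorem, $h_\xi$ has a second-order expansion almost everywhere, and its Hessian is the density of the absolutely continuous part of the distributional Hessian (Evans and Gariepy, 1992, Section 6.4). Thus $x=\nabla h_\xi$ and $S\preceq\nabla^2h_\xi$ almost everywhere.

Let $h_\eta$ be a standard mollification of $h_\xi$. It is convex, and its gradient and Hessian converge almost everywhere to those of $h_\xi$ as $\eta\to0$. Put $v_\eta=(\nabla h_\eta-\kappa Y)/\sqrt\kappa$. The vector field $\psi_t(v_\eta)$ is bounded, and its divergence in $Y$ is

$$\sqrt\kappa\operatorname{tr}\{J_t(v_\eta)(\kappa^{-1}\nabla^2h_\eta-I)\}\ge-d.$$

Integrate by parts against the Gaussian density times a cutoff, and remove the cutoff by Fatou's lemma. This bounds the expected divergence by $E\{\psi_t(v_\eta)^{\mathrm T}Y\}/(1+\tau^2)$.

Now let $\eta\to0$, again using Fatou's lemma. Since $J_t\succeq0$, replacing $\nabla^2h_\xi$ by $S$ preserves the inequality. Integrating over $\xi$ gives (15).

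Combining (7) and (15), we obtain

$$G(t)-\bar P_\tau(T\le t)\ge\bar E_\tau g_t(v)-\tau^{-1}\ell_t\bar E_\tau\{\psi_t(v)^{\mathrm T}W\}. \tag{16}$$

Since $g_t\ge0$ and $\ell_tr_t$ is bounded, (a) follows for $t>0$. Monotonicity extends it to $t\le0$.

*Step 2: the quantitative bound.* Let

$$g=\int g_t\,\nu(dt),\qquad\psi=\int\ell_t\psi_t\,\nu(dt),\qquad\ell=\int\ell_t\,\nu(dt).$$

Both $g_t(v)$ and the best constant $\varepsilon_t$ in Lemma 2 are infima of continuous functions, so they are measurable. Lemma 2 and Fatou's lemma give, for some $\varepsilon>0$,

$$g(v)\ge\varepsilon\min(\|v\|^2,1),\qquad\liminf_{v\to0}g(v)/\|v\|^2\ge\ell. \tag{17}$$

The map $\psi$ is bounded and $\ell$-Lipschitz, with $\psi(0)=0$. From (8) and (16),

$$\bar E_\tau g(v)\le\delta+\tau^{-1}\bar E_\tau\{\psi(v)^{\mathrm T}W\}. \tag{18}$$

Write $U=\bar E_\tau\min(\|v\|^2,1)$. The Cauchy–Schwarz inequality gives $\varepsilon U\le\delta+C\sqrt U/\tau$, so $U\le C(\delta+\tau^{-2})$. The bound in (b) follows because $\|u\|\le\|v\|+\|W\|/\tau$.

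*Step 3: $x=Y$ when $\delta=0$.* Let $\omega(z)^2=E_\xi\min(\|u(z,\xi)\|^2,1)$, which does not depend on $\tau$. Step 2 says that

$$\tau^2(1+\tau^2)^{-d/2}\int\omega(z)^2e^{-\|z\|^2/\{2(1+\tau^2)\}}\,dz\le C.$$

Let $\tau\to\infty$. For $d=1$ this forces $\omega=0$ almost everywhere. For $d=2$ it gives $\omega\in L^2$, and a further argument is needed.

Let $d=2$. Splitting at $\|Y\|=r$ and applying Cauchy–Schwarz to the outer part gives

$$\limsup_{\tau\to\infty}\tau\bar E_\tau\{\min(\|u\|,1)\|W\|\}\le C\left(\int_{\|z\|>r}\omega^2\right)^{1/2}.$$

Since $r$ is arbitrary, the limit is zero. This has two consequences.

First, $\|\psi(v)-\psi(W/\tau)\|\le C\min(\|u\|,1)$ for $\tau\ge1$. So $\tau^2$ times the right side of (18) is at most $2\ell+o(1)$.

Second, $\tau v-W\to0$ in probability. By (17) and Fatou's lemma, for each fixed $r$,

$$\liminf_{\tau\to\infty}\tau^2\bar E_\tau[g(v)\mathbf 1\{\|Y\|>r\}]\ge\ell E\|W\|^2=2\ell.$$

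On the inner region $v\to u$ pointwise in $(Y,\xi)$, so

$$\liminf_{\tau\to\infty}\tau^2\bar E_\tau[g(v)\mathbf 1\{\|Y\|\le r\}]\ge\frac{\varepsilon}{2\pi}\int_{\|z\|\le r}\omega^2.$$

Comparison with (18) shows that $\omega=0$ almost everywhere.

*Step 4: $S=I$.* We now have $\nabla h_\xi(Y)=Y$, so $S\preceq I$ and $T\ge\|Y-\mu\|^2$. By (8), for each $\mu$, the interval $(\|Y-\mu\|^2,T)$ has $\nu$-measure zero almost surely.

Choose $t_0>0$ in the support of $\nu$. Wherever $S(Y,\xi)\ne I$, the set of $\mu$ with $\|Y-\mu\|^2<t_0<T$ is open and nonempty. Fubini's theorem therefore gives $S=I$ almost surely. ∎

### Proof of Theorem 1

Put

$$Y=A^{\mathrm T}(y-X\beta_0),\qquad\xi=(I-AA^{\mathrm T})(y-X\beta_0).$$

Under $\beta=\beta_0+B\mu$, we have $Y\sim\mathrm N(\mu,I_d)$ and $L^{\mathrm T}(\beta-\beta_0)=\mu$. Moreover, $\xi$ is independent of $Y$, and its law does not depend on $\mu$.

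By Lemma 1 and Fubini's theorem, the pair $x=L^{\mathrm T}(\hat\beta-\beta_0)$, $S=L^{\mathrm T}H^{-1}L$ is variational, with

$$h_\xi(Y)=h(X\beta_0+AY+\xi)-Y^{\mathrm T}L^{\mathrm T}\beta_0.$$

Lemma 3(b), with $\nu$ the unit mass at $q_d$, proves (a) and (b).

For (c), consider the minimum value in (2), which is $\frac12\|y\|^2-h(y)$. It is locally Lipschitz, with gradient $y-X\hat\beta$ almost everywhere. If $\delta=0$, then (b) gives $A^{\mathrm T}(y-X\hat\beta)=0$ almost everywhere, so this value is constant along the columns of $A$. But when $\rho$ tends to infinity, the minimum value tends to infinity with $\|y\|$. This is a contradiction. ∎

### Proof of Theorem 2

Each pair $(\hat\beta_j,H_j^{-1})$ is variational by Lemma 1. Suppose that $\mathcal C$ is honest. Fix $\beta_1$, and draw $\beta_2,\dots,\beta_K$ independently from $\mathrm N(0,\tau^2I_k)$.

Apply Lemma 3(a) to $T_2,\dots,T_K$ in turn, conditioning on the other terms, and let $\tau\to\infty$. This gives

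$$\Pr\nolimits_{\beta_1}(T_1+V\le q_p)\ge1-\alpha\quad\text{for all }\beta_1,$$

where $V\sim\chi^2_{p-k}$ is independent of $T_1$. This is (8) with $\delta=0$ and with $\nu$ the law of $q_p-V$ restricted to $(0,\infty)$. Hence $(\hat\beta_1,H_1)=(Y_1,I)$ almost surely, which proves the first assertion.

For the second, take $\nu$ to be Lebesgue measure. Then (8) with $\delta=0$ says that $E_\mu T\le k$ for all $\mu$. Every rule other than the classical one therefore has some $\mu$ with $k<E_\mu T\le\infty$.

Choose $t_0$ with $E_\mu\min(T,t_0)>k$, and put $\beta=(\mu,\dots,\mu)$. Since $q_p/K\to k$, Hoeffding's inequality for the variables $\min(T_j,t_0)$ gives (10). ∎

### Proof of Lemma 4

Up to a constant, $\rho_0(x)=a\log\{bc+\phi(c\|x\|)\}$. Differentiation gives

$$\|\nabla^i\rho_0(x)\|\le C(c^{-1}+\|x\|)^{-i},\qquad i=1,2,3.$$

This proves the first bound in (11).

The mode $x$ satisfies $x=Y-\nabla\rho_0(x)$. Hence $\|x-\mu\|\le\|Z\|+C$ and $|T|+|Q|\le C(1+\|Z\|)^2$. This proves the second bound when $\Lambda$ is bounded or $\|Z\|>\Lambda/4$.

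In the remaining case, $c^{-1}+\|\cdot\|\ge\Lambda/2$ on the segment from $\mu$ to $x$. So $x-\mu=Z+O(\Lambda^{-1})$, and Taylor's theorem gives

$$x-\mu=Z-m-\nabla^2\rho_0(\mu)Z+O\{(1+\|Z\|)^2\Lambda^{-3}\},$$

$$H_j=I+\nabla^2\rho_0(\mu)+\frac\iota a\,mm^{\mathrm T}+O\{(1+\|Z\|)\Lambda^{-3}\}.$$

Substitution into (9) completes the proof of (11). Continuity of $\mathcal R$ follows by dominated convergence in the integral over $Y$, since $x-Y$ and $H_j$ are bounded.

We next record the radial formulas. At radius $r$, with $t=cr$, define

$$w=\frac{\rho_0'(r)}r,\qquad e_1=\frac{t\phi'(t)}{bc+\phi(t)}=\frac{\phi(t)}{bc+\phi(t)}\cdot\frac{2+t^2}{1+t^2},$$

$$e_2=\frac{t\phi''(t)}{\phi'(t)}=\frac{2-t^2}{(1+t^2)(2+t^2)}.$$

Then $w\asymp(c^{-1}+r)^{-2}$ and $-1/10\le e_2\le1$. Also $\rho_0'^2/a=we_1$ and $\rho_0''=w(e_2-e_1)$. At $r=\|x\|$, the eigenvalues of $H_j$ are

$$1+w\quad(k-1\text{ times}),\qquad1+w\{e_2-(1-\iota)e_1\}. \tag{19}$$

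At $r=\|\mu\|$, we have

$$EQ-k=w\{(a+\iota+1)e_1-e_2-(k-1)\}. \tag{20}$$

As $r\to\infty$, $w=ar^{-2}+O(r^{-3})$, $e_1=1+O(r^{-1})$ and $e_2=O(r^{-2})$. Together with (11), this proves (12). ∎

### Proof of Theorem 3

Part (a) follows from the last paragraph of the proof of Theorem 2 and from (12).

For (b), put $\delta_j=k-\mathcal R(\beta_j)$ and $D=\sum_j\delta_j$. A subscript $j$ denotes the quantities of Lemma 4 for group $j$. Continuity, positivity and (12) give $\delta_j\asymp\Lambda_j^{-2}$, uniformly in $\beta_j$.

Suppose that the assertion fails along a sequence of pairs $(K,\beta)$ with $K\to\infty$. Passing to a subsequence, we may assume that $D/\sqrt K$ converges in $[0,\infty]$.

*Case 1: the limit is positive.* By (11), $E(T_j-\|Z_j\|^2)^2\le C\delta_j$. Independence gives

$$\sum_jT_j=\sum_j\|Z_j\|^2-D+O_P(\sqrt D).$$

The coverage is therefore at least $\Pr(\chi_p^2\le q_p+D/2)-o(1)$. Its lower limit exceeds $1-\alpha$, a contradiction.

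*Case 2: $D=o(\sqrt K)$.* Call group $j$ *far* if $\Lambda_j\ge K^{1/8}$. At most $CDK^{1/4}=o(K)$ groups are not far.

For far groups put $\tilde T_j=Q_j+C_1\Lambda_j^{-5/2}$, and for the others put $\tilde T_j=T_j$. If the constant $C_1$ is large enough, (11) shows that each far group satisfies

$$\Pr(T_j>\tilde T_j)\le\Pr(\|Z_j\|>\Lambda_j^{1/10})\le C\Lambda_j^{-10}\le C\delta_j/K.$$

Consequently,

$$\Pr\nolimits_\beta(\beta\in\mathcal C)\ge\Pr\Big(\sum_j\tilde T_j\le q_p\Big)-CD/K. \tag{21}$$

Let $f_j$ and $f$ be the characteristic functions of $\tilde T_j-k$ and $\chi^2_k-k$. For every group, (11) lets us write

$$\tilde T_j=\|Z_j\|^2-2m_j^{\mathrm T}Z_j+V_j.$$

Here $\|m_j\|^2\le C\delta_j$ and $|V_j|\le C\delta_j(1+\|Z_j\|)^5$. Also $EV_j=-\delta_j\{1+o(1)\}$, uniformly in $j$.

Expand the exponential about $\|Z_j\|^2$. The first-order contribution of $m_j^{\mathrm T}Z_j$ vanishes by symmetry. Hence, uniformly in $j$ and real $t$,

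$$f_j(t)-f(t)=-it\delta_j\{1+o(1)+O(|t|)\}. \tag{22}$$

For a far group and large $K$, $\tilde T_j$ is a quadratic polynomial in $Z_j$ whose quadratic part is at least $I/2$. The Gaussian integral then gives $|f_j(t)|\le(1+t^2)^{-k/4}$. The same bound holds for $f$.

Now telescope:

$$\prod_jf_j-f^K=\sum_j(f_j-f)P_j,\qquad P_j=f^{K-j}\prod_{l<j}f_l.$$

For large $K$, at least $K/2$ factors of each $P_j$ obey the preceding bound, so $|P_j(t)|\le(1+t^2)^{-K/8}$. By (22), $|P_j-f^{K-1}|\le CD(|t|+t^2)$. It follows that $P_j(s/\sqrt K)\to e^{-ks^2}$ for each $s$, uniformly in $j$.

Fourier inversion gives

$$\Pr\Big(\sum_j\tilde T_j\le q_p\Big)-(1-\alpha)=\frac1{2\pi}\int e^{-it(q_p-p)}\sum_j\frac{f_j(t)-f(t)}{-it}\,P_j(t)\,dt.$$

Substitute $t=s/\sqrt K$ and multiply by $\sqrt K/D$. For large $K$, the integrand is bounded by the integrable function $C(1+|s|)(1+s^2/16)^{-2}$. Also $(q_p-p)/\sqrt K\to z\sqrt{2k}$, where $z$ is the standard normal $1-\alpha$ quantile. By dominated convergence, the rescaled expression tends to

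$$\frac1{2\pi}\int e^{-isz\sqrt{2k}-ks^2}\,ds=\frac{e^{-z^2/2}}{\sqrt{4\pi k}}>0.$$

This gain, of order $D/\sqrt K$, exceeds the loss $CD/K$ in (21), however small $D$ may be. The coverage eventually exceeds $1-\alpha$, a contradiction. ∎

### Proof of Theorem 4

*(a)* We have $\phi(t)/(1+t^2)\le2/5$ and $-e_2\le\min\{1/10,1/(1+t^2)\}$. Since $bc\ge1$, it follows that

$$1-e_1\ge\frac{1-\phi/(1+t^2)}{1+\phi}\ge\frac{3/5}{1+\phi},\qquad-e_2\le\frac{1/2}{1+\phi}.$$

Thus $e_1\le1$ and $e_1-e_2\le1$. By (11) and (20),

$$\mathcal R(\mu)-k\le-(k-2-\iota-a)w+C\Lambda^{-3}.$$

Here $w\asymp\Lambda^{-2}$ and $\Lambda\ge1/c$. The right side is therefore negative for all $\mu$ once $c$ is small.

For small $c$ we also have $0<w\le1/2$ everywhere. Since $k\ge3$, (19) gives $\det H_j\ge(1+w)^2(1-w)>1$.

*(b) Step 1: choice of $c_0$.* Let $x$ be the mode of one group, and put $R=\|Y\|/\sqrt k$ and $s=\|x\|/\sqrt k$. Then $s$ minimizes

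$$\tfrac12(R-s)^2+\gamma\log\{1+\phi_{c_0}(s)\},\qquad s\ge0, \tag{23}$$

a problem that does not involve $k$. Stationarity gives

$$x=\frac Y{1+w},\qquad R-s=ws=\frac{\gamma\phi'(c_0s)}{1+\phi_{c_0}(s)}\le2. \tag{24}$$

Since $0\le s-\phi_{c_0}(s)\le1/c_0$, the function (23) is uniformly within $1/c_0$ of $\frac12(R-s)^2+\gamma\log(1+s)$. The latter is $(1-\gamma)$-strongly convex on $s\ge0$. Denote its minimizer by $s_\infty(R)$. Then $s\to s_\infty(R)$ as $c_0\to\infty$, uniformly in $R$ and in the choice of minimizer.

We have $s_\infty=0$ for $R\le\gamma$, and $R=s_\infty+\gamma/(1+s_\infty)$ otherwise. Hence $R(R-s_\infty)\le\gamma$ for all $R$, and $s_\infty(1)=\sqrt{1-\gamma}$.

For $c_0\ge1$, (24) also gives $R(R-s)\le\gamma\phi'(c_0s)R/s$. This bound tends to $\gamma$ as $R\to\infty$, uniformly in $c_0$. We can therefore take $c_0$ so large that

$$R(R-s)\le\gamma':=\frac{1+\gamma}2\quad\text{for all }R, \tag{25}$$

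$$1+w\ge\{4(1-\gamma)\}^{-1/2}\quad\text{for all }R\text{ in a neighbourhood of }1. \tag{26}$$

From here on, constants depend on $\gamma$ and $c_0$ but not on $k$.

*Step 2: $\mathcal R<k$.* By (19), $H_j\preceq(1+w)I$. Also $\|Y\|^2/(1+w)=\|Y\|^2-kR(R-s)$. Using (25),

$$T\le(1+w)\|x-\mu\|^2=\|Z\|^2-w\left(\frac{\|Y\|^2}{1+w}-\|\mu\|^2\right)\le\|Z\|^2-w(\|Z\|^2+2\mu^{\mathrm T}Z-\gamma'k).$$

Taking expectations,

$$k-\mathcal R(\mu)\ge(1-\gamma')k\,Ew+E\{w(\|Z\|^2-k+2\mu^{\mathrm T}Z)\}. \tag{27}$$

By (24), for all $R\ge0$,

$$w\ge C^{-1}(1+R)^{-2},\qquad w=\gamma(1+R)^{-2}+O\{(1+R)^{-3}\}.$$

Put $\theta=\|\mu\|/\sqrt k$ and $\zeta=\|Z\|/\sqrt k$. Then $|R-\theta|\le\zeta$, and each moment of $\zeta$ is bounded uniformly in $k$. Hence

$$Ew\ge C^{-1}(1+\theta)^{-2},\qquad|w-\gamma(1+\theta)^{-2}|\le C(1+\zeta)^4(1+\theta)^{-3}.$$

The variable $\|Z\|^2-k+2\mu^{\mathrm T}Z$ has mean zero and standard deviation at most $2\sqrt k(1+\theta)$. Applying Cauchy–Schwarz in (27) gives

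$$k-\mathcal R(\mu)\ge(1+\theta)^{-2}(C^{-1}k-C\sqrt k).$$

For large $k$ this is positive for every $\mu$, and $a=\gamma k<k-3$.

*Step 3: volume.* The radial eigenvalue in (19) is $1+we_2$, which is at least $1$ when $e_2\ge0$.

If $e_2<0$, then $t>\sqrt2$, and so $e_1\ge1/(1+c_0)$. Second-order optimality gives $1+w(e_2-e_1)\ge0$. Therefore

$$1+we_2\ge\max\{1-w/10,\ w/(1+c_0)\}.$$

In both cases, $\log(1+we_2)\ge-C\log(1+w)$. Thus, for large $k$,

$$\log\det H_j\ge\frac k2\log(1+w)>0.$$

For a zero group, $R\to1$ in probability as $k\to\infty$. For large $k$, the bound in (26) therefore holds for that group with probability at least $3/4$.

If there are at least $K/2$ zero groups, Hoeffding's inequality shows that at least $K/4$ of them satisfy this bound, with probability at least $1-e^{-K/16}$. On that event,

$$\log\det H\ge-\frac p{16}\log\{4(1-\gamma)\},$$

which is (13). ∎

## REFERENCES

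Anderson, T. W. (1955), "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proceedings of the American Mathematical Society*, 6, 170–176.

Berger, J. (1980), "A robust generalized Bayes estimator and confidence region for a multivariate normal mean," *The Annals of Statistics*, 8, 716–761.

Blyth, C. R. (1951), "On minimax statistical decision procedures and their admissibility," *The Annals of Mathematical Statistics*, 22, 22–42.

Brown, L. D. (1966), "On the admissibility of invariant estimators of one or more location parameters," *The Annals of Mathematical Statistics*, 37, 1087–1136.

Casella, G., and Hwang, J. T. G. (2012), "Shrinkage confidence procedures," *Statistical Science*, 27, 51–60.

Datta, G. S., and Mukerjee, R. (2004), *Probability Matching Priors: Higher Order Asymptotics*, New York: Springer.

Evans, L. C., and Gariepy, R. F. (1992), *Measure Theory and Fine Properties of Functions*, Boca Raton: CRC Press.

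Ewald, K., and Schneider, U. (2018), "Uniformly valid confidence sets based on the Lasso," *Electronic Journal of Statistics*, 12, 1358–1387.

Giordano, R., Broderick, T., and Jordan, M. I. (2018), "Covariances, robustness, and variational Bayes," *Journal of Machine Learning Research*, 19(51), 1–49.

Goh, G., and Dey, D. K. (n.d.), "Bayesian modeling of sparse high-dimensional data using divergence measures," manuscript, University of Connecticut.

Hwang, J. T., and Casella, G. (1982), "Minimax confidence sets for the mean of a multivariate normal distribution," *The Annals of Statistics*, 10, 868–881.

Joshi, V. M. (1967), "Inadmissibility of the usual confidence sets for the mean of a multivariate normal population," *The Annals of Mathematical Statistics*, 38, 1868–1875.

Joshi, V. M. (1969), "Admissibility of the usual confidence sets for the mean of a univariate or bivariate normal population," *The Annals of Mathematical Statistics*, 40, 1042–1067.

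Kabaila, P., and Giri, K. (2009), "Confidence intervals in regression utilizing prior information," *Journal of Statistical Planning and Inference*, 139, 3419–3429.

Kabaila, P., Giri, K., and Leeb, H. (2010), "Admissibility of the usual confidence interval in linear regression," *Electronic Journal of Statistics*, 4, 300–312.

Pötscher, B. M., and Schneider, U. (2010), "Confidence sets based on penalized maximum likelihood estimators in Gaussian regression," *Electronic Journal of Statistics*, 4, 334–360.

Pratt, J. W. (1963), "Shorter confidence intervals for the mean of a normal distribution with known variance," *The Annals of Mathematical Statistics*, 34, 574–586.

Shinozaki, N. (1989), "Improved confidence sets for the mean of a multivariate normal distribution," *Annals of the Institute of Statistical Mathematics*, 41, 331–346.

Stein, C. M. (1981), "Estimation of the mean of a multivariate normal distribution," *The Annals of Statistics*, 9, 1135–1151.

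Tseng, Y.-L., and Brown, L. D. (1997), "Good exact confidence sets for a multivariate normal mean," *The Annals of Statistics*, 25, 2228–2258.

Zhou, K., Li, K.-C., and Zhou, Q. (2023), "Honest confidence sets for high-dimensional regression by projection and shrinkage," *Journal of the American Statistical Association*, 118, 469–488.
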